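\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pc}{\boldsymbol{\pi^{\circ}}}
\newcommand{\ph}{\boldsymbol{\hat{\pi}}}

\begin{document}
\title{Exact Limits of Causal QoS-aware Scheduling on Traffic That Admits a Lossless Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 5G base station may have to allocate a guaranteed long-term share $\alpha_i$ of its capacity to each flow while dropping few packets. We study the formulation of Prasad and Sunny, with at least two flows and total share $a<1$, on arbitrary bounded inputs that a clairvoyant scheduler can carry with zero drop rate. For every share vector, we determine exactly which combinations of packet loss and extra capacity a causal scheduler can guarantee on these inputs. Without extra capacity, the optimal loss ratio is $\max_X \alpha(X)(a-\alpha(X))/a\le a/4$, where $\alpha(X)$ is the total share of a set $X$ of flows. Hence no causal policy is near-optimal on all bounded inputs. For a zero drop rate, $9/8$ times the capacity always suffices, and three flows can make it necessary. A deterministic policy attains these limits with the same delay bound as the clairvoyant scheduler. Policies that stabilize the usual virtual queues have at least twice the optimal worst-case loss ratio.
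\end{abstract}

\section{Introduction}

Network slicing lets flows with different \emph{Quality-of-Service (QoS)} requirements share one 5G base station, the gNodeB. Prasad and Sunny \cite{PS} model a guaranteed bit rate by requiring that flow $i$ be allocated a fraction $\alpha_i$ of the capacity in the long run. Subject to this and to queue stability, they minimize the time average of weighted packet drops. They assume only that arrivals and capacities are bounded, and they state that a drift-plus-penalty policy $\ph$ comes arbitrarily close to the optimum \cite[Proposition~4]{PS}.

Two features of this guarantee matter here. It is cumulative, and it counts allocated service whether or not the flow has packets. A scheduler can therefore use a quiet period to serve some flows in advance, and give their capacity to others in a later busy period. A clairvoyant scheduler serves in advance exactly those flows that will be silent. A causal scheduler has to guess which flows these are. This paper computes the cost of guessing.

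\subsection{Related Work}

Drift-plus-penalty policies are near-optimal for i.i.d.\ inputs \cite{NeelyBook} and can be given worst-case delay bounds \cite{NeelyDelay}. For arbitrary inputs, Neely \cite{NeelyUniv} compares them with a look-ahead policy that meets the constraints within every frame. Such a benchmark cannot carry service from one frame to the next.

The closest negative results show that some restriction on the benchmark is needed. Mannor, Tsitsiklis and Yu \cite{MTY} prove that vanishing regret is incompatible with long-term constraints in general games. Liang and Modiano \cite{LM} prove that an adversary who controls individual channels can force linear regret or linear backlog. They also give order-optimal trade-offs for window-constrained adversaries. Our lower bounds use the two-phase pattern of these works, in which the second phase punishes what the policy did in the first. These works do not determine the best constant in the linear regime. We do so for the zero-loss inputs of \cite{PS}, and our hard inputs have constant capacity.

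On the positive side, Castiglioni \emph{et al.} \cite{CCMRG} obtain a fraction $r/(1+r)$ of the reward of the best fixed strategy under adversarial long-term constraints, where $r$ is the Slater margin. Their setting is much more general, and decisions are made before the input is seen. For share constraints, the margin is at most $(1-a)/n$ per unit of capacity, where $n$ is the number of flows. On the inputs that we consider, we obtain more than $3/4$ of the clairvoyant throughput however small this margin is. Xu and Andersland \cite{XA} study worst-case service guarantees and observe that a causal scheduler may over-provide in hindsight.

Our policy gives unused capacity to the flow that is least ahead of its guarantee. This rule is a weighted form of VirtualClock \cite{Zhang} and of water-filling, whose optimality is known for online matching and allocation \cite{KPmatch,BDK}. Analysis through nested sets of flows is familiar from those problems and from online buffer balancing \cite{BFLN}. The use of extra capacity to measure the value of clairvoyance follows \cite{KPspeed}. To our knowledge, the exact region below and the drop rule that attains it are new.

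\subsection{Our Contributions}

Call an input \emph{servable} if a clairvoyant scheduler can meet the guarantees on it with zero drop rate. For $n\ge2$ flows with positive shares of sum $a<1$, we prove the following.
\begin{itemize}
\item A causal policy with $c$ times the capacity can guarantee loss ratio $\rho$ on all servable inputs if and only if an explicit linear system is feasible. Necessity holds even with randomization and unbounded delay. Sufficiency holds with a deterministic policy that meets the delay bound of the clairvoyant scheduler (Propositions~\ref{p:lower} and~\ref{p:upper}).
\item For $c=1$, the optimal loss ratio is $\rho^*=\max_X\alpha(X)(a-\alpha(X))/a$. For $\rho=0$, the least factor $c$ that works for all share vectors is $9/8$ (Propositions~\ref{p:loss} and~\ref{p:speed}).
\item The policies of \cite{PS} have worst-case loss ratio at least $a-\min_i\alpha_i\ge2\rho^*$ on servable inputs. Proposition~4 of \cite{PS} needs a further hypothesis on the input, and no other causal policy can avoid this (Propositions~\ref{p:virtual} and~\ref{p:gap}).
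\item For a finite delay bound, an arbitrarily small extra loss makes our policy feasible on every input. With suitable parameters, its drop rate apart from that loss is within a constant factor of the drop rate of any policy with given bounds on delay and virtual queues (Propositions~\ref{p:upper} and~\ref{p:compare}).
\end{itemize}

Sec.~\ref{s:model} sets up the model. Sec.~\ref{s:lower} gives the lower bounds and Sec.~\ref{s:policy} the matching policy. Sec.~\ref{s:values} evaluates the limits, and Sec.~\ref{s:end} lists what remains open. The longer proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{s:model}

We use the model of \cite{PS}. The flows are $\N=\{1,\dots,n\}$ with $n\ge2$. Flow $i$ has a share $\alpha_i>0$, and
\[
a=\sum_{i}\alpha_i<1,\qquad \sigma=1-a .
\]
For a vector $v$ and a set $X\subseteq\N$, we write $v(X)=\sum_{i\in X}v_i$ and $v_{\min}=\min_iv_i$.

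An \emph{input} is an arbitrary sequence of integer arrivals $0\le A_i(t)\le A^{max}$ and integer capacities $1\le S(t)\le S^{max}$, for slots $t\ge1$. Here $A^{max}\ge1$. In slot $t$, a policy chooses non-negative integer allocations $S_i(t)$ and drop decisions $D_i(t)$. The data queues start empty and evolve as
\begin{equation}\label{e:queue}
Q_i(t+1)=[Q_i(t)-S_i(t)-D_i(t)]^++A_i(t).
\end{equation}
Packets leave each queue in order of arrival. A policy has \emph{delay at most $W$} if every packet that arrives in slot $t$ is transmitted or dropped by slot $t+W$. It is \emph{feasible} on an input if, for all $i\in\N$,
\begin{equation}\label{e:feas}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T[S_i(t)-\alpha_iS(t)]\ge0
\qquad\text{and}\qquad Q_i(T)=o(T).
\end{equation}
The problem posed in \cite{PS}, with weights $w_i\in[0,1]$, is
\begin{equation}\tag{P1}\label{e:p1}
\min\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_iw_iD_i(t)
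\quad\text{subject to \eqref{e:feas} and }\sum_iS_i(t)\le S(t).
\end{equation}
That paper also caps $D_i(t)$ by a design parameter. Our lower bounds hold for any cap, and a cap of $A^{max}+S^{max}$ suffices for our policy.

A policy is \emph{causal} if its decisions in slot $t$ depend only on the input of slots $1,\dots,t$ and on private randomness. Let $K(t)=\sum_{\tau\le t}S(\tau)$. A policy has \emph{capacity factor} $c\ge1$ if it may allocate $\lfloor cK(t)\rfloor-\lfloor cK(t-1)\rfloor$ units in slot $t$. The guarantee in \eqref{e:feas} does not change with $c$.

Fix $W\in\{1,2,\dots\}\cup\{\infty\}$. An input is \emph{servable} if some policy, not necessarily causal, with capacity factor $1$ and delay at most $W$ is feasible on it and has $\sum_{t\le T}\sum_iD_i(t)=o(T)$. We call that policy a \emph{witness}. The optimal value of \eqref{e:p1} is zero on every servable input. For $W=\infty$ and positive weights, the servable inputs are exactly those on which \eqref{e:p1} has a solution of value zero.

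For $c\ge1$ and $0\le\rho<1$, the pair $(c,\rho)$ is \emph{achievable} if there is a causal policy with capacity factor $c$ that, on every servable input, is almost surely feasible and satisfies
\begin{equation}\label{e:loss}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i[D_i(t)-\rho A_i(t)]\le0 .
\end{equation}
We call $\rho$ the \emph{loss ratio}. Our problem is to find all achievable pairs. Throughout,
\[
\gamma=1-\rho,\qquad g=c-\gamma=c-1+\rho .
\]

\noindent\textbf{Remark}: \textit{A drop decision can exceed the number of packets actually dropped. Our lower bounds count actual drops and our upper bounds count decisions, so the achievable pairs are the same under either convention.}

\section{Lower Bounds}\label{s:lower}

\subsection{Causal Policies}

The following picture suggests the answer. Take unit capacity and a quiet period of unit length. At its end, a causal policy has served each flow $i$ some amount $\theta_i$ in advance, with $\theta(\N)=c-a$. A witness has a surplus of $\sigma$ and can give all of it to one set $X$. It can then leave $X$ unserved for a time $\sigma/\alpha(X)$, while the other flows fill the link. During that time, the causal policy can spare capacity for $X$ only at rate $g$. It therefore needs $\theta(X)+g\sigma/\alpha(X)\ge\sigma$. This gives a linear system in $\theta$:
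\begin{equation}\tag{L}\label{e:L}
\theta\ge0,\qquad\theta(\N)=c-a,\qquad
\alpha(X)\,\theta(X)\ge\sigma\,[\alpha(X)-g]\quad\forall X\subseteq\N .
\end{equation}

\begin{prop}\label{p:lower}
If \eqref{e:L} has no solution, then $(c,\rho)$ is not achievable. This remains true if we admit only inputs that have a given constant capacity $S\le\min\{A^{max},S^{max}\}$ and a witness with delay $1$ and no drops.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{a:lower}.
\end{IEEEproof}

\subsection{Policies with Stable Virtual Queues}

In \cite{PS}, the guarantee is enforced through virtual queues that start empty and evolve as
\[
Y_i(t+1)=[Y_i(t)+\alpha_iS(t)-S_i(t)]^+ .
\]
The positive part erases any service given in advance. This is costly even for a clairvoyant policy.

\begin{prop}\label{p:virtual}
Let $x=a-\alpha_{\min}$. For every constant capacity $S\le\min\{A^{max},S^{max}\}$, there is a servable input on which every policy with capacity factor $1$ and $Q_i(T),Y_i(T)=o(T)$ for all $i$ has
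\[
\limsup_{T\to\infty}\frac{\sum_{t\le T}\sum_iD_i(t)}{\sum_{t\le T}\sum_iA_i(t)}\ge x,
\qquad
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_iD_i(t)\ge\frac{x\sigma S}{x+\sigma}.
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{a:virtual}.
\end{IEEEproof}

\noindent\textbf{Remark}: \textit{All three policies of \cite{PS} keep $Q_i$ and $Y_i$ bounded (Lemmas~1, 4 and~5 and Sec.~IV there). With positive weights, their optimality gap on this input is therefore bounded away from zero for all parameter values. So Proposition~4 of \cite{PS} does not hold for all bounded inputs. Its proof infers strong stability of an auxiliary queue from an inequality between time averages (Lemmas~8 and~9 there), and this step fails on our input. The input is non-stationary and does not contradict near-optimality for the i.i.d.\ traffic simulated in \cite{PS}.}

\section{A Delay-Guaranteed Policy That Meets the Bound}\label{s:policy}

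An input can do much more than the picture above. It can shrink the silent set in stages, interleave quiet and busy periods, and move the surplus between flows. We show that none of this helps: every solution of \eqref{e:L} yields a policy.

\subsection{Credits and Levels}

Suppose that \eqref{e:L} has a solution. Then $g>0$, since $g=0$ would require $\theta_i\ge\sigma$ for all $i$ and $\theta(\N)=\sigma$. We may also assume that every $\theta_i$ is positive. Indeed, if $\theta_i=0$, every non-empty $X$ without $i$ satisfies
\[
\theta(X)=\theta(X\cup\{i\})\ge\sigma\Big(1-\frac{g}{\alpha(X)+\alpha_i}\Big)>\sigma\Big(1-\frac g{\alpha(X)}\Big),
\]
so a small amount can be moved to $\theta_i$ from a positive coordinate. Fix such a solution $\theta$.

We divide slot $t$ into the \emph{rounds} $K(t-1)+1,\dots,K(t)$. Round $k$ has $\lfloor ck\rfloor-\lfloor c(k-1)\rfloor\ge1$ units, and all of them will be allocated. The \emph{credit} $C_i(k)$ is the number of units allocated to flow $i$ in rounds $1,\dots,k$, minus $\alpha_ik$. The \emph{level} and its \emph{record} are
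\[
h(k)=\min_i\frac{C_i(k)}{\theta_i},\qquad M(k)=\max_{0\le l\le k}h(l).
\]
Let $i(k)$ be the smallest index that attains the minimum. Since $\sum_iC_i(k)=\lfloor ck\rfloor-ak$, we have $h(k)\le k$ and $0\le M(k)\le k$.

\subsection{Decision Rules}

Policy $\pc$ has two parameters, a threshold $b\ge0$ and a safety margin $\epsilon\in[0,1)$. It keeps one list of packets in order of arrival, with a fixed rule for ties. It also keeps counters $e_i$ and $f_i$, initially zero, and an \emph{alarm}, initially off. Round $k$ proceeds as follows. Steps 1--4 are skipped if the list is empty.
\begin{enumerate}
\item Remove the first packet from the list. We say that it is \emph{picked}. Let $i$ be its flow.
\item Add $\epsilon$ to $e_i$. If $e_i\ge1$, subtract $1$ and discard the packet. Otherwise the packet is \emph{offered}.
\item If the packet is offered and the alarm is on, add $\rho$ to $f_i$. If $f_i\ge1$, subtract $1$ and discard the packet.
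\item If $\epsilon>0$ and $h(k-1)<-b$, discard the packet if it is still present. A packet that has not been discarded is \emph{sent}, and one unit is allocated to its flow.
\item Allocate all remaining units of the round, the \emph{spare} units, to flow $i(k-1)$.
\item Turn the alarm on if $M(k)-h(k)>b$. Turn it off if $M(k)=h(k)$.
\end{enumerate}
At the end of slot $t$, the listed packets that arrived in slot $t-W$ \emph{expire} and are discarded. The arrivals of slot $t$ are then appended. The decision $S_i(t)$ is the number of units allocated to flow $i$ in the slot, and $D_i(t)$ is the number of its packets discarded in the slot.

\noindent\textbf{Remark}: \textit{The list is only bookkeeping, because a spare unit may transmit a packet that is still listed. By \eqref{e:queue} and induction, $Q_i(t)$ never exceeds the number of listed packets of flow $i$. Hence $\pc$ has delay at most $W$ on every input.}

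\subsection{Performance Guarantees}

\begin{prop}\label{p:upper}
Suppose that \eqref{e:L} has a solution, and let $b\ge0$ and $\epsilon\in[0,1)$.
\begin{enumerate}[(a)]
\item On every servable input, $\pc$ is feasible and, for every flow $i$,
\[
\sum_{t\le T}D_i(t)\le(\rho+\epsilon)\sum_{t\le T}A_i(t)+o(T).
\]
\item If $\epsilon>0$ and $W<\infty$, then $\pc$ is feasible on every input.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{a:upper}.
\end{IEEEproof}

Taking $\epsilon=0$ and using Proposition~\ref{p:lower}, we obtain our main conclusion: \emph{$(c,\rho)$ is achievable if and only if \eqref{e:L} has a solution.} In particular, the achievable pairs do not depend on $W$, $A^{max}$ or $S^{max}$.

The alarm keeps the policy from paying the worst-case loss on easy inputs. The next proposition makes this precise.

\begin{prop}\label{p:compare}
Suppose that \eqref{e:L} has a solution, and let $\kappa=2+3[1+(c-a)/\theta_{\min}]/(\sigma g)$. For all finite $W$ and $L$, there is $b_0$ such that the following holds for $b\ge b_0$ and every input. Let $\boldsymbol{\pi'}$ be any policy with capacity factor $1$, delay at most $W$ and virtual queues bounded by $L$, and let $D_i'(t)$ be its drop decisions. Then, for all $T$, policy $\pc$ satisfies
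\[
\sum_{t\le T}\sum_iD_i(t)\le\sum_{t\le T}\sum_i[\kappa D'_i(t)+\epsilon A_i(t)]+nWA^{max}.
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{a:compare}.
\end{IEEEproof}

\noindent\textbf{Remark}: \textit{Policy $\ph$ has finite $W$ and $L$ for each choice of its parameters \cite[Lemma~5 and Proposition~5]{PS}, and $\kappa$ depends on neither. So whenever the drop rate of $\ph$ can be tuned arbitrarily close to zero, so can that of $\pc$. Here we take the numbers $\alpha_iS(t)$ to be integers, so that $\ph$ makes integer decisions.}

\section{Optimal Loss and Optimal Capacity}\label{s:values}

\subsection{Loss without Extra Capacity}

\begin{prop}\label{p:loss}
The pair $(1,\rho)$ is achievable if and only if
\[
\rho\ge\rho^*:=\max_{X\subseteq\N}\frac{\alpha(X)\,\alpha(\N\setminus X)}{a}.
\]
Moreover, $\rho^*\le a/4$ and $2\rho^*\le a-\alpha_{\min}$.
\end{prop}
\begin{IEEEproof}
For $c=1$, write $\theta=\sigma p$ with $p$ a probability vector. Then \eqref{e:L} says that $\alpha(X)\,p(\N\setminus X)\le\rho$ for all $X$. If $\rho\ge\rho^*$, then $p=\alpha/a$ is a solution.

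Conversely, let $X$ be non-empty and proper, with $x=\alpha(X)$ and $y=a-x$. The conditions for $X$ and its complement give $1\le\rho/x+\rho/y$, that is, $\rho\ge xy/a$. Finally, $xy\le a^2/4$, $\min\{x,y\}\le a/2$ and $\max\{x,y\}\le a-\alpha_{\min}$.
\end{IEEEproof}

For an even number of equal shares, the loss ratio in Proposition~\ref{p:virtual} is $4(1-1/n)\rho^*$.

\subsection{Capacity for a Zero Drop Rate}

\begin{prop}\label{p:speed}
\begin{enumerate}[(a)]
\item The pair $(c,\rho)$ is achievable for all share vectors of sum $a$, with any number of flows, if and only if
\[
4(c-a)(c-1+\rho)\ge a(1-a).
\]
\item The pair $(c,0)$ is achievable for $c=1+(\sqrt\sigma-\sigma)/2\le9/8$. For $\alpha=(\frac14,\frac14,\frac14)$, it is achievable only if $c\ge9/8$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
For $\theta=(c-a)\alpha/a$, system \eqref{e:L} says that $q(x)=(c-a)x^2/a-\sigma x+\sigma g$ is non-negative at every $x=\alpha(X)$. The minimum of $q$ is at $x_0=\sigma a/(2(c-a))\in(0,a/2]$, and $q(x_0)\ge0$ is the inequality in (a). This proves sufficiency.

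For equal shares, averaging any solution of \eqref{e:L} over permutations of the flows gives this same $\theta$. If $q(x_0)<0$ and $n$ is large, then $q$ is negative at some multiple of $a/n$ in $(0,a)$. This proves necessity.

For $\rho=0$, the inequality in (a) reads $(2(c-1)+\sigma)^2\ge\sigma$. Also $\sqrt\sigma-\sigma\le1/4$. For three shares of $1/4$, the condition $q(1/4)\ge0$ is $c\ge9/8$.
\end{IEEEproof}

Table~\ref{t:values} gives exact values obtained from \eqref{e:L}. Its first two rows use shares from the simulations of \cite{PS}.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Worst-case performance on servable inputs.}\label{t:values}
\begin{tabular}{cccc}
\hline
Shares & Loss ratio of the policies of \cite{PS} & Optimal loss ratio $\rho^*$ & Least $c$ for $\rho=0$\\
\hline\hline
$(0.2,\,0.6)$ & $\ge3/5$ & $3/20$ & $38/35$\\
$(0.2,\,0.4)$ & $\ge2/5$ & $2/15$ & $11/10$\\
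$(0.25,\,0.25,\,0.25)$ & $\ge1/2$ & $1/6$ & $9/8$\\
\hline
\end{tabular}
\end{table}

\subsection{Drops per Slot}

Problem \eqref{e:p1} counts drops per slot instead of per arrival. The constant $\rho^*$ determines this quantity within a factor of two. In particular, the gap between causal and clairvoyant policies need not vanish as $\sigma\to0$.

\begin{prop}\label{p:gap}
Let $c=1$ and $w_i=1$ for all $i$. Consider the servable inputs with a constant capacity $S\le\min\{A^{max},S^{max}\}$. With $\rho=\rho^*$ and $\epsilon=0$, policy $\pc$ has objective value at most $\rho^*S$ on each of them. Every causal policy that is almost surely feasible on each of them has expected objective value at least $\rho^*S/2$ on one of them.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{a:gap}.
\end{IEEEproof}

\section{Conclusion and Future Work}\label{s:end}

Cumulative share guarantees reward a scheduler for knowing which flows will be silent. On servable inputs, we determined exactly what a causal scheduler must give up in loss, in capacity, or in a combination of the two. The only obstruction is a quiet period followed by a busy period in which one set of flows is silent.

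We have not determined the best guarantee when the clairvoyant scheduler must itself drop packets at a positive rate. Other open questions are to close the factor of two in Proposition~\ref{p:gap}, to allow a different loss ratio for each flow, and to treat flows with different channel rates.

\appendices
\section{}

\subsection{Proof of Proposition~\ref{p:lower}}\label{a:lower}

\emph{Rounding.} For every probability vector $p$, there is a sequence of flow labels in which, for all $k$, the number of labels $i$ among the first $k$ is within $n$ of $p_ik$. To build it, let the $k$th label maximize $p_ik$ minus the current count of $i$. These differences sum to $1$, so the largest is positive. Hence no count ever exceeds $p_ik+1$, and so none is below $p_ik-n$. Labels with $p_i=0$ never occur. To distribute units or packets \emph{in proportions $p$} means to follow this sequence.

Let $S(t)=S$ for all $t$. Call slot $t$ \emph{loaded} if exactly $S$ packets arrive in slot $t-1$, and \emph{quiet} if none do.

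\emph{The inputs.} Let $X_1,X_2,\dots$ be non-empty proper subsets of $\N$. The input consists of episodes. Episode $j$ ends in slot $T_j$, and $T_0=0$. With $x=\alpha(X_j)$, episode $j$ has
\[
\ell_j=j(T_{j-1}+2)\ \text{ quiet slots, followed by }\ \ell_j'=\lfloor\sigma\ell_j/x\rfloor\ \text{ loaded slots.}
\]
Its packets belong to the flows outside $X_j$, in proportions $\alpha_i/(a-x)$. Note that $T_{j-1}=o(\ell_j)$ and $T_j=O(\ell_j)$.

Here is a witness. In the quiet slots, it allocates in proportions $\alpha_i(1+\sigma/x)$ for $i\in X_j$ and $\alpha_i$ for $i\notin X_j$. In each loaded slot, it transmits the $S$ packets that have just arrived.

Up to rounding, a flow outside $X_j$ receives at least its share throughout the episode. A flow in $X_j$ first gains $\alpha_iS\sigma\ell_j/x$ over its share and then loses $\alpha_iS\ell'_j$, which is no larger. Rounding costs at most $2n$ per episode, and $o(T)$ episodes begin by slot $T$. So the witness is feasible, has delay $1$ and drops nothing.

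\emph{The bound.} For $v\in\mathbb R^n$, let
\[
\psi(v)=\min_{\emptyset\ne X\subsetneq\N}\big[v(X)-\sigma+\sigma g/\alpha(X)\big].
\]
The inequalities of \eqref{e:L} for $X=\emptyset$ and $X=\N$ always hold. As \eqref{e:L} has no solution, compactness gives $\eta>0$ such that $\psi\le-\eta$ on the simplex $\{\theta\ge0:\theta(\N)=c-a\}$.

Suppose that some policy achieves $(c,\rho)$. Draw the sets $X_j$ uniformly and independently of each other and of the policy's randomness. Every outcome is servable, so \eqref{e:feas} and \eqref{e:loss} hold almost surely. Define
\[
v_i^j=\frac1{S\ell_j}\sum_{t<T_{j-1}+\ell_j}[S_i(t)-\alpha_iS].
\]
Let $\hat X_j$ attain the minimum in $\psi(v^j)$, with a fixed rule for ties. By causality, $X_j$ is independent of the history that determines $\hat X_j$. Given that history, $X_j=\hat X_j$ has probability $1/(2^n-2)$. Almost surely this happens for infinitely many $j$. Fix an outcome with all these properties.

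By \eqref{e:feas}, $v_i^j\ge-o(1)$ for all $i$. The capacity limit gives $v^j(\N)\le c-a+o(1)$. So, up to $o(1)$, the vector $v^j$ is dominated by a point of the simplex. Since $\psi$ is monotone and Lipschitz, $\psi(v^j)\le-\eta+o(1)$.

Take $j$ with $X_j=\hat X_j$ and omit the index $j$. By \eqref{e:feas} at the end of the episode, the number of units that $X$ receives in the loaded slots is at least
\[
xS\ell'-S\ell\,v(X)-o(\ell)\ \ge\ S\ell\,(\sigma g/x+\eta)-o(\ell)\ \ge\ gS\ell'+\eta S\ell-o(\ell).
\]
These slots have at most $cS\ell'+1$ units. So at most $\gamma S\ell'-\eta S\ell+o(\ell)$ of the episode's $S\ell'$ packets are transmitted by its end. Only $o(\ell)$ remain queued, so at least $\rho S\ell'+\eta S\ell-o(\ell)$ are dropped. The total number of arrivals so far is $S\ell'+o(\ell)$, and $T_j=O(\ell)$. This contradicts \eqref{e:loss}. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{p:virtual}}\label{a:virtual}

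Use the input of Appendix~\ref{a:lower} in which every $X_j$ is the complement of a fixed flow of least share. Sum $Y_i(t+1)-Y_i(t)\ge\alpha_iS-S_i(t)$ over the loaded slots of episode $j$ and over $i\in X_j$. This shows that $X_j$ receives at least $xS\ell_j'-o(\ell_j)$ units in these slots. Since the data queues are $o(\ell_j)$, at least $xS\ell_j'-o(\ell_j)$ packets are dropped. By slot $T_j$ there have been $S\ell_j'+o(\ell_j)$ arrivals, and $\ell_j'/T_j\to\sigma/(x+\sigma)$. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{p:upper}}\label{a:upper}

Let $P_i(k,m)$ and $U_i(k,m)$ be the numbers of packets of flow $i$ that are offered and sent, respectively, in rounds $k+1,\dots,m$. An \emph{alarm round} is a round that begins with the alarm on. If $k+1,\dots,m$ are all alarm rounds, Step~3 gives
\begin{equation}\label{e:thin}
U_i(k,m)\le\gamma P_i(k,m)+1 .
\end{equation}
Define
\[
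F(m)=\sigma m-\sum_i\max_{0\le k\le m}\big[P_i(k,m)-\alpha_i(m-k)\big].
\]
Informally, $F(m)$ is the part of a lossless scheduler's surplus that it was free to place on any flow. Lemmas~\ref{l:fifo} and~\ref{l:free} bound $F$ from below. Lemmas~\ref{l:account} and~\ref{l:key} show that the level keeps up with $F/\sigma$.

The first lemma is the standard optimality of first-in-first-out service for equal deadlines.

\begin{lem}\label{l:fifo}
Let $\boldsymbol{\pi'}$ have capacity factor $1$ and delay at most $W$. The number of packets that arrive by slot $T$ and are not picked by slot $T$ is at most $\sum_iQ_i'(T+1)+\sum_{t\le T}\sum_iD_i'(t)$.
\end{lem}
\begin{IEEEproof}
It suffices to show that $\pc$ picks at least as many packets by slot $T$ as $\boldsymbol{\pi'}$ transmits. Number all packets in list order. Let $\boldsymbol{\pi'}$ transmit the packets $p_1<\dots<p_r$ by slot $T$. Assign its transmissions to distinct rounds of their slots, and sort these rounds as $k_1<\dots<k_r$. Sorting preserves termwise inequalities between two sequences. So the slot of $k_j$ is between $1$ and $W$ slots after the arrival of $p_j$.

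We show by induction that the $j$th pick occurs by round $k_j$ and has number at most $p_j$. The first $j-1$ picks occur before round $k_j$ and do not include $p_j$. If there is no further pick before round $k_j$, then $p_j$ is listed in that round, and the claim follows. Otherwise the $j$th pick occurs earlier, when $p_j$ has not expired. If it were a packet after $p_j$, then $p_j$ would be listed ahead of it, which is impossible.
\end{IEEEproof}

\begin{lem}\label{l:free}
On a servable input, $F(m)\ge\epsilon\sigma m-o(m)$.
\end{lem}
\begin{IEEEproof}
Mark the quantities of a witness with a star, and let $C_i^*(\tau)=\sum_{t\le\tau}[S_i^*(t)-\alpha_iS(t)]$. Let round $m$ lie in slot $T$, so that $T\le m$. Given $k\le m$, let $\tau$ be the largest index with $K(\tau)\le k$. All $o(T)$ terms below are uniform in $\tau\le T$.

Let $N_i$ be the number of packets of flow $i$ picked in rounds $k+1,\dots,m$. Each was listed at the start of slot $\tau+1$ or arrived in slots $\tau+1,\dots,T$. There are $o(T)$ packets of the first kind by Lemma~\ref{l:fifo}. By \eqref{e:queue} for the witness, there are at most $\sum_{t=\tau+1}^TS_i^*(t)+o(T)$ of the second kind. Also $m-k\ge K(T)-K(\tau)-2S^{max}$. Hence
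\[
N_i-\alpha_i(m-k)\le C_i^*(T)-C_i^*(\tau)+o(T)\le C_i^*(T)+o(T),
\]
where the last step uses \eqref{e:feas}. Step~2 gives $P_i(k,m)\le(1-\epsilon)N_i+1$, so
\[
P_i(k,m)-\alpha_i(m-k)\le(1-\epsilon)C_i^*(T)+o(T).
\]
Maximize over $k$, sum over $i$, and use $\sum_iC_i^*(T)\le\sigma K(T)\le\sigma(m+S^{max})$.
\end{IEEEproof}

For a given $m$, let $r_i$ be the largest $l\in[0,m]$ with $i(l)=i$, and let $r_i=0$ if there is none. We use three facts:
\begin{itemize}
\item $C_i(r_i)=\theta_ih(r_i)$;
\item $r_{i(m)}=m$;
\item among rounds $r_i+1,\dots,m$, flow $i$ can receive spare units only in round $r_i+1$, and at most $c+1$ of them.
\end{itemize}
Put $\beta=n(c+1)+1$.

\begin{lem}\label{l:account}
Let $0\le k\le m$ and $k_i=\max\{r_i,k\}$. Then
\[
c(m-k)\le\sum_i\big[\theta_i(h(k_i)-h(k))+\alpha_i(k_i-k)+U_i(k_i,m)\big]+\beta .
\]
\end{lem}
\begin{IEEEproof}
Rounds $k+1,\dots,m$ have at least $c(m-k)-1$ units. In rounds $k+1,\dots,k_i$, flow $i$ receives $C_i(k_i)-C_i(k)+\alpha_i(k_i-k)$ units. We have $C_i(k_i)-C_i(k)\le\theta_i(h(k_i)-h(k))$. This is trivial if $k_i=k$, and otherwise follows from $k_i=r_i$ and $C_i(k)\ge\theta_ih(k)$. In rounds $k_i+1,\dots,m$, the flow receives at most $U_i(k_i,m)+c+1$ units.
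\end{IEEEproof}

\begin{lem}\label{l:key}
On every input and for every $m$, we have $\sigma h(m)\ge F(m)-O(1)$. Here and in the proof, $O(1)$ depends only on $n,\alpha,c,\rho,\theta$ and $b$.
\end{lem}
\begin{IEEEproof}
Let $s$ be the largest $k\le m$ with $M(k)-h(k)\le b$, and write $M=M(s)$. No record is set in rounds $s+1,\dots,m$. Therefore
\begin{equation}\label{e:M}
h(k)\le M\ \text{ for all }k\le m,\qquad h(s)\ge M-b,\qquad M\le s .
\end{equation}
Rounds $s+2,\dots,m$ are alarm rounds, so \eqref{e:thin} gives
\begin{equation}\label{e:thin2}
U_i(k,m)\le\gamma P_i(k,m)+2\qquad(s\le k\le m).
\end{equation}
Let $s_i=\max\{r_i,s\}$. For $s\le k\le m$, define
\[
X_k=\{i:s_i>k\},\qquad \phi(k)=\frac1\sigma\sum_i\alpha_i[s_i-k]^+ .
\]
The sets $X_k$ decrease with $k$, and only $X_m$ is empty. Also $\phi(k)-\phi(k+1)=\alpha(X_k)/\sigma$ and $\phi(m)=0$. Finally, let
\[
H=\sum_i\theta_ih(s_i),\qquad R=\sum_iP_i(s_i,m).
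\]
The set inequalities of \eqref{e:L} are used only in the following estimate:
\begin{align}
\sum_{i\in X_k}\theta_i[\phi(k)-\phi(s_i)]
&=\sum_{l=k}^{m-1}\frac{\theta(X_l)\,\alpha(X_l)}{\sigma}\nonumber\\
&\ge\sum_{l=k}^{m-1}[\alpha(X_l)-g]=\sigma\phi(k)-g(m-k).\label{e:useL}
\end{align}

\emph{Part 1: the level falls no faster than $\phi$.} We claim that
\begin{equation}\label{e:fall}
h(k)\le h(m)+\phi(k)+O(1)\qquad(s\le k\le m).
\end{equation}
At most one packet is offered per round. So Lemma~\ref{l:account} and \eqref{e:thin2} give
\[
\theta(X_k)\,h(k)\le\sum_{i\in X_k}\theta_ih(s_i)+\sigma\phi(k)-g(m-k)+O(1).
\]
Put $u(k)=h(k)-h(m)-\phi(k)$. By \eqref{e:useL}, the last inequality implies
\[
\theta(X_k)\,u(k)\le\sum_{i\in X_k}\theta_iu(s_i)+O(1).
\]
Thus $u(k)\le\max_{i\in X_k}u(s_i)+O(1)$ for $k<m$. Each $s_i$ in this maximum exceeds $k$, and there are at most $n$ distinct values $s_i$. So at most $n$ applications lead to $u(m)=0$. This proves \eqref{e:fall}.

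\emph{Part 2: an upper bound on $H$.} Let $j$ be the smallest $k\in[s,m]$ with $h(m)+\phi(k)\le M$. It exists because $k=m$ qualifies. Then
\begin{equation}\label{e:j}
M-O(1)\le h(m)+\phi(j)\le M .
\end{equation}
If $j>s$, the lower bound holds because $\phi(j-1)-\phi(j)\le a/\sigma$. If $j=s$, it follows from \eqref{e:M} and \eqref{e:fall}.

For $i\in X_j$, \eqref{e:fall} and \eqref{e:j} give $M-h(s_i)\ge\phi(j)-\phi(s_i)-O(1)$. For the other flows, $M-h(s_i)\ge0$. Multiply by $\theta_i$, sum, and apply \eqref{e:useL}:
\begin{equation}\label{e:H}
(c-a)M-H\ge\sigma\phi(j)-g(m-j)-O(1).
\end{equation}

\emph{Part 3: a lower bound on $R$.} Lemma~\ref{l:account} with $k=s$, together with \eqref{e:M} and \eqref{e:thin2}, gives
\[
\gamma R\ge c(m-s)-\sigma\phi(s)+(c-a)M-H-O(1).
\]
The function $c(m-k)-\sigma\phi(k)$ decreases in $k$, because $\alpha(X_k)<c$. So we may replace $s$ by $j$ on the right. By \eqref{e:H}, we get $\gamma R\ge(c-g)(m-j)-O(1)$. Since $c-g=\gamma>0$,
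\begin{equation}\label{e:R}
R\ge m-j-O(1).
\end{equation}

\emph{Part 4: the total credit.} By the facts about $r_i$,
\[
C_i(m)\le\theta_ih(r_i)+U_i(r_i,m)-\alpha_i(m-r_i)+c+1 .
\]
By \eqref{e:M}, $h(r_i)\le h(s_i)+b$. By \eqref{e:thin2}, $U_i(r_i,m)\le P_i(r_i,m)-\rho P_i(s_i,m)+2$. Sum over $i$, and use the definition of $F$ and $\sum_iC_i(m)\ge(c-a)m-1$. Since $c-a-\sigma=c-1$, this gives
\[
F(m)\le H-(c-1)m-\rho R+O(1).
\]
Now substitute \eqref{e:H} and \eqref{e:R}, and use $g-\rho=c-1$:
\begin{align*}
F(m)&\le(c-a)M-\sigma\phi(j)+(c-1)(m-j)-(c-1)m+O(1)\\
&=\sigma[M-\phi(j)]+(c-1)(M-j)+O(1).
\end{align*}
The first term is at most $\sigma h(m)+O(1)$ by \eqref{e:j}. The second is non-positive, because $M\le s\le j$.
\end{IEEEproof}

We now prove part (a) of the proposition. On a servable input, Lemmas~\ref{l:free} and~\ref{l:key} give $h(m)\ge\epsilon m-o(m)$. Hence
\[
\sum_{t\le T}[S_i(t)-\alpha_iS(t)]=C_i(K(T))\ge\theta_ih(K(T))\ge-o(T).
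\]
By Lemma~\ref{l:fifo} applied to a witness, the length of the list and the number of expired packets are both $o(T)$. So $\pc$ is feasible.

Steps~2 and~3 discard at most a fraction $\epsilon+\rho$ of each flow's arrivals. Step~4 discards nothing if $\epsilon=0$. If $\epsilon>0$, it discards finitely many packets, because $h(m)\to\infty$. This proves (a).

For part (b), the data queues are at most $WA^{max}$, so it suffices to bound $h$ from below. Suppose that $h(m)<-b$, and let $k$ be the largest index below $m$ with $h(k)\ge-b$. By Step~4, nothing is sent in rounds $k+2,\dots,m$. Since $a<c$, Lemma~\ref{l:account} gives
\[
\sum_i\theta_i[h(k)-h(k_i)]\le\beta+1 .
\]
All terms are non-negative, and $k_{i(m)}=m$. Thus $h(m)\ge-b-(\beta+1)/\theta_{\min}$. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{p:compare}}\label{a:compare}

Spread the decisions that $\boldsymbol{\pi'}$ makes in each slot evenly over the rounds of that slot. Let $x_i(k,m)$ and $\delta_i(k,m)$ be the resulting allocation and drops of flow $i$ in rounds $k+1,\dots,m$, and let $\delta=\sum_i\delta_i$. The bound on the virtual queues gives
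\[
\alpha_i(l-k)\le x_i(k,l)+L+2S^{max}.
\]
We also have
\[
P_i(l,m)\le x_i(l,m)+\delta_i(l,m)+2WA^{max}.
\]
To see this for $l<m$, let rounds $l+1$ and $m$ lie in slots $t_1$ and $t_2$. The packets counted by $P_i(l,m)$ arrived in slots $t_1-W,\dots,t_2-1$. Those that arrived in slots $t_1,\dots,t_2-W-1$ leave the queue of $\boldsymbol{\pi'}$ strictly between slots $t_1$ and $t_2$. At most $2W$ arrival slots remain.

Put $E=n(L+2S^{max}+2WA^{max})$. Adding the two bounds, we get for all $k_i\in[k,m]$
\begin{equation}\label{e:cmp}
\sum_i[\alpha_i(k_i-k)+P_i(k_i,m)]\le m-k+\delta(k,m)+E .
\end{equation}

Let $b\ge b_0:=2(E+\beta)/\theta_{\min}$. Consider a maximal run $j+1,\dots,m+1$ of alarm rounds among rounds $1,\dots,K(T)$. Let $k$ be the largest index below $j$ with $h(k)=M(k)$. Then $h(l)<h(k)$ for $k<l\le m$. The intervals $(k,m]$ of different runs are disjoint, since the alarm is turned off only when $h=M$. The level falls by at most $1/\theta_{\min}$ per round, so
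\[
b<h(k)-h(j)\le b+1/\theta_{\min}.
\]

Apply Lemma~\ref{l:account} and \eqref{e:cmp} to the pair $(k,j)$. This gives $\theta_{\min}b\le\delta(k,j)+E+\beta$, and so
\begin{equation}\label{e:delta}
\delta(k,m)\ge\theta_{\min}b/2\ge E+\beta\ge1 .
\end{equation}
Next apply Lemma~\ref{l:account} to the pair $(j,m)$. Use \eqref{e:thin}, split $\alpha_i=\gamma\alpha_i+\rho\alpha_i$, and apply \eqref{e:cmp}:
\[
c(m-j)\le(c-a)\Big(b+\frac1{\theta_{\min}}\Big)+\gamma\,[m-j+\delta(j,m)+E]+\rho a(m-j)+n+\beta .
\]
We have $c-\gamma-\rho a=c-1+\rho\sigma\ge\sigma g$ and $n\le\beta$. With \eqref{e:delta}, this yields
\[
\sigma g\,(m-j)\le3\Big[1+\frac{c-a}{\theta_{\min}}\Big]\delta(k,m).
\]
So the run has at most $(\kappa-1)\delta(k,m)$ rounds. In total, there are at most $(\kappa-1)\sum_{t\le T}\sum_iD_i'(t)$ alarm rounds by slot $T$.

Steps~3 and~4 discard at most one packet per round, and only in alarm rounds. For Step~4, this holds because $M(k)\ge0$ for all $k$. Step~2 discards at most a fraction $\epsilon$ of the arrivals. By Lemma~\ref{l:fifo}, at most $\sum_{t\le T}\sum_iD_i'(t)+nWA^{max}$ packets expire. Adding these three counts proves the claim. \hfill\IEEEQED

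\subsection{Proof of Proposition~\ref{p:gap}}\label{a:gap}

A servable input has at most $ST+o(T)$ arrivals by slot $T$. So the upper bound follows from Propositions~\ref{p:upper} and~\ref{p:loss}.

\emph{The inputs.} Split $\N$ into groups $G_1$ and $G_2$ whose shares $x_1\ge x_2$ satisfy $x_1x_2/a=\rho^*$. Within a group, packets and the witness's units are distributed in proportion to the shares. Put
\[
\mu_J=1+\frac\sigma{x_J}\quad(J=1,2),\qquad \mu=\mu_1\mu_2=1+\frac{\sigma}{x_1x_2}.
\]
Let $J_0,J_1,\dots$ be independent and uniform on $\{1,2\}$, and independent of the policy. We first describe the input in continuous time. The interval $(0,1]$ is quiet. Epoch $r$ is $(\mu^r,\mu^{r+1}]$. With $J=J_r$ and $J'=3-J$, the part $(\mu^r,\mu_J\mu^r]$ is loaded with packets of $G_{J'}$. The rest of the epoch is quiet.

The witness arranges that, at time $\mu^r$, group $G_{J_r}$ holds the whole surplus $\sigma S\mu^r$. For $r=0$ it does so during $(0,1]$. In the loaded part of epoch $r$, it serves only $G_{J'}$. This part has length $\sigma\mu^r/x_J$, so it exactly exhausts the surplus of $G_J$. Group $G_{J'}$ then holds $\sigma S\mu_J\mu^r$.

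The quiet part has length $\sigma\mu_J\mu^r/x_{J'}$. If $J_{r+1}=J$, the witness serves only $G_J$ in this part, which exactly exhausts the surplus of $G_{J'}$. If $J_{r+1}=J'$, it gives $G_J$ its share and $G_{J'}$ the rest. In both cases, $G_{J_{r+1}}$ holds the whole surplus at time $\mu^{r+1}$.

Now round every breakpoint up to an integer, and use the label sequences of Appendix~\ref{a:lower} on each piece. This changes the cumulative allocations up to slot $T$ by $O(\log T)$. So every outcome is a servable input, with a witness of delay $1$.

\emph{The bound.} For the causal policy, let
\[
B_J^r=\sum_{t<\lceil\mu^r\rceil}\ \sum_{i\in G_J}[S_i(t)-\alpha_iS].
\]
Then $B_1^r+B_2^r\le\sigma S\mu^r$, and the pair $(B_1^r,B_2^r)$ is independent of $J_r$. Hence $\mathbb E[B_{J_r}^r]\le\sigma S\mu^r/2$.

By \eqref{e:feas}, the silent group $G_{J_r}$ receives at least $\sigma S\mu^r-B_{J_r}^r-o(\mu^r)$ units in the loaded slots of epoch $r$. Up to $o(\mu^r)$, at least as many packets are dropped in these slots. The errors are $o(\mu^r)$ almost surely and are bounded by a constant times $\mu^r$. By dominated convergence, the expected number of packets dropped in these slots is at least $\sigma S\mu^r/2-o(\mu^r)$.

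Let $T_r\le\mu_2\mu^r+1$ be the end of the loaded part of epoch $r$. Summing over epochs $0,\dots,r$, the expected number of packets dropped by slot $T_r$ is at least
\[
\frac{\sigma S}2\cdot\frac{\mu^{r+1}}{\mu-1}-o(\mu^r)=\frac S2\,x_1x_2\,\mu^{r+1}-o(\mu^r).
\]
So the expected number of drops per slot up to $T_r$ is at least $Sx_1x_2\mu_1/2-o(1)$. Moreover,
\[
x_1x_2\mu_1=x_2(1-x_2)\ge x_2(1-x_2/a)=\rho^* .
\]
The average number of actual drops per slot is at most $S$. By the reverse Fatou lemma, the expected objective value on the random input is at least $\rho^*S/2$. Some outcome of the input therefore has expected objective value at least $\rho^*S/2$. \hfill\IEEEQED

\end{document}
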